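# Error Amplification in Vertical Federated Learning with Dependent Features: A Threshold at log³(1/ε) Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-sampling methods for vertical federated learning, such as `LASER-VFL`, minimize the loss of a model on a random coalition of clients. We ask what a small value of this objective guarantees when all $K$ clients are present at test time. Suppose that a coalition containing each client independently with probability $p$ errs with probability at most $\varepsilon$ in each class. Suppose also that, given the label, restricting the features to such a coalition contracts relative entropy by a factor $\eta\in(p,1)$. We determine the best worst-case error as $\varepsilon\to0$, for fixed $p$ and $\eta$. When $\log(1/\varepsilon)\ll K\ll\log^3(1/\varepsilon)$, it is $\varepsilon^{1/\eta+o(1)}$. This rate is attained by an exponential-time rule that reads only the predictions of the coalitions. When $K\gg\log^3(1/\varepsilon)$, the exponent drops to $\max\{1,1/(2\eta)\}$, even for the Bayes predictor. In particular, for every $\eta>\max\{p,1/2\}$, we construct problems, with exponentially large feature blocks, on which no predictor using the whole federation has error below $\varepsilon/6$.

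## 1 Introduction

In vertical federated learning (VFL), the features of a sample are split into blocks $x_1,\dots,x_K$ held by different clients. Since blocks may be missing, a useful model needs a predictor $h_I$ for every coalition $I$ of clients. Valdeira, Wang and Chi (2024) obtain all of these predictors from one network. Their method, `LASER-VFL`, averages the representations of the clients in $I$ and trains on sampled coalitions, which they call tasks.

**From the training objective to the test error.** Up to normalization, the objective of `LASER-VFL` is the loss on a coalition that contains each client independently with some probability $p\le1/2$. With complete training data, $p=1/2$. The guarantees of Valdeira et al. concern the optimization of this objective. Their experiments also show gains on fully observed test samples, although the full coalition has exponentially small weight in it.

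**Voting and its limits.** Suppose that a random coalition errs with probability $\varepsilon$. For blocks that are independent given the label, the read-$k$ inequality of Gavinsky et al. (2015) bounds the error of a majority vote over coalitions by $(4\varepsilon)^{1/(2p)}$. At $p=1/2$, this is no improvement. For linear classifiers with well-spread weights, Wager et al. (2014) obtain twice this exponent. Both results rely on conditional independence. Yet dependence between blocks is a main reason to train a joint model in the first place. We are thus led to ask:

> *When the feature blocks are dependent, how small a test error can be guaranteed from a small error on random coalitions?*

We measure dependence by the constant $\eta$ in Shearer's entropy inequality. Independent blocks allow $\eta=p$, and $\eta=1$ imposes no restriction. For every $\eta\in(p,1)$, the answer changes abruptly with the number of clients. Writing $\Lambda:=\log(1/\varepsilon)$, we obtain the following.

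| Number of clients | Best worst-case error | Attained by |
|---|---|---|
| $\Lambda\ll K\ll\Lambda^3$ | $\varepsilon^{1/\eta+o(1)}$ | Algorithm 1 |
| $K\gg\Lambda^3$, with $\eta\le1/2$ | $\varepsilon^{1/(2\eta)+o(1)}$ | majority vote |
| $K\gg\Lambda^3$, with $\eta>1/2$ | between $\varepsilon/6$ and $\varepsilon$ | one random coalition |

**Our contributions.**

- We prove that, for $K\gg\Lambda^3$, no predictor has a better worst-case exponent than the better of the two naive rules in the table. The lower bound holds even if the data distribution is known, so it also covers retraining and changes of architecture.
- We show that the order $\Lambda^3$ is sharp. For $K\ll\Lambda^3$, a new inference rule attains the exponent $1/\eta$ for every model, without knowing the distribution or $\eta$.
- We show that the exponent $1/\eta$ cannot be improved when $K\gg\Lambda$.

**Related work.** Recent methods for missing blocks include mixtures of predefined experts (Irureta et al., 2026) and assisted learning for high-dimensional estimation (Long et al., 2026). Votes over feature subsets have also been used against adversarial corruption (Mesterharm et al., 2019).

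The closest work is the altitude training theorem of Wager et al. (2014), to which we owe the idea that deleting features during training can multiply the error exponent. For a linear classifier and a fixed topic of a Poisson topic model, it converts an error $\varepsilon$ at retention rate $p$ into an error $\tilde{\mathcal O}(\varepsilon^{1/p}+\sqrt\Psi)$, where $\Psi$ is a Berry–Esseen term. We allow arbitrary predictors and dependent blocks, and we change the inference rule.

Our dependence condition generalizes the inequalities of Shearer (Chung et al., 1986) and Finner (1992). It is an entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009), and it is related to entropic independence (Anari et al., 2022). Our analysis of the majority vote is the argument of Gavinsky et al. (2015). We also use the correlation inequality of Harris (1960), the secret sharing scheme of Ito et al. (1987), and the tribes function of Ben-Or and Linial (1985). To our knowledge, the threshold and the construction behind it are new.

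## 2 Definitions and Preliminaries

Let $\mathcal K:=\{1,\dots,K\}$ and $x_I:=(x_k:k\in I)$. Features and labels take values in finite sets of arbitrary size. We write $P^y$ for the law of $x$ given the label $y$, and $\nu_I$ for the law of $x_I$ when $x\sim\nu$. The symbols $\mathbb E_s$ and $\mathbb P_s$ refer to a random set $I\subseteq\mathcal K$ that contains each client independently with probability $s$. Logarithms are natural.

**The objective.** In `LASER-VFL`, client $k\in I$ predicts
$$h_{kI}(x_I)=g_k\Big(\frac1{|I|}\sum_{i\in I}f_i(x_i)\Big).$$
Suppose that each training block is observed independently with probability $q$. For the zero-one loss, the population version of the objective is
$$\mathcal L=\sum_{I\ne\varnothing}\frac{q^{|I|}}{|I|}\sum_{k\in I}\Pr\big(h_{kI}(x_I)\ne y\big).$$
Let $h_I$ be the most accurate of the predictors $h_{kI}$, let $h_\varnothing$ be any constant, and set $p:=q/(1+q)$. Since $q^{|I|}=(1+q)^Kp^{|I|}(1-p)^{K-|I|}$, every label $y$ satisfies
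$$\mathbb E_p\,P^y(h_I\ne y)\le\frac{\mathcal L}{(1+q)^K\Pr(y)}+(1-p)^K.$$
We therefore take a bound on the left-hand side as our starting point. We allow any $p\in(0,1)$.

Conversely, every family $(h_I)_{I\neq\varnothing}$ has the form used by `LASER-VFL`. Indeed, if $f_k(x_k)$ is the one-hot encoding of $(k,x_k)$, then the average representation determines $(I,x_I)$.

**Inference.** The test sample is fully observed. A *black-box rule* maps the predictions $(h_I(x_I))_{I\subseteq\mathcal K}$ to a label, possibly at random. It may depend on $K$, $p$ and $\varepsilon$, but not on the distribution. The *Bayes error* is the smallest error of any function of $x$. All our upper bounds are attained by black-box rules, and all our lower bounds hold for the Bayes error.

## 3 Our construction and method

**Key idea.** The difficult samples are those on which half of the coalitions predict one label and half predict another. For either label to be correct, the coalitions that disagree with it must have observed something rare. Rare observations tend to remain rare when a coalition grows, so the coalitions that observe nothing rare are almost closed under taking subsets. By Harris's inequality, two families closed under taking subsets overlap substantially. Our rule uses this fact to break the tie.

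Our construction exploits the word "almost". It splits the coalitions by a hidden majority function, and it conceals the boundary of that function among many decoys. The threshold can be anticipated as follows. The objective constrains coalitions whose size is within about $\sqrt{K\Lambda}$ of $pK$. Deleting that many random clients reverses a typical majority with probability $\exp(-\Theta(\sqrt{K/\Lambda}))$, which is negligible next to $\varepsilon$ once $K\gg\Lambda^3$.

### 3.1 A planted majority hidden among decoys

We fix $0<p<\eta<1$ and consider $\varepsilon\to0$ with $K/\Lambda^3\to\infty$.

**Sharing secrets.** Given bits $F(T)$ indexed by some sets $T\subseteq\mathcal K$, we *share* them as follows. Independently for each $T$, the clients in $T$ receive uniformly random bits whose sum modulo two is $F(T)$. The block $x_k$ lists all the bits received by client $k$. A coalition $I$ can then recover $F_{\subseteq I}:=(F(T):T\subseteq I)$.

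**Gates and alarms.** A *gate* consists of $r$ disjoint groups of $d$ clients, called tribes. A coalition *opens* the gate if it contains a whole tribe, which has probability $\zeta=1-(1-p^d)^r$ under $\mathbb P_p$. By taking $d$ large and adjusting $r$, we can make $\zeta$ approach any number in $(0,1]$ from below.

We use $n$ gates on disjoint sets of clients, and we write $\Gamma(I)$ for the set of gates opened by $I$. Gate $i$ has an *alarm* $\omega_i^*\sim\operatorname{Bernoulli}(\alpha)$, and the alarms are independent. There are two cases.

- If $\eta\le1/2$, we fix $\alpha\in(0,1)$ and a gate with $\zeta<2\eta$, and we take $n=\lceil\log(3/\varepsilon)/(\alpha\zeta)\rceil$.
- If $\eta>1/2$, we use a single gate that has no clients and is always open. Thus $n=\zeta=1$, and we take $\alpha=1-\varepsilon/3$.

In both cases,
$$n=\mathcal O(\Lambda),\qquad \zeta/2<\eta,\qquad(1-\alpha\zeta)^n\le\varepsilon/3.\tag{1}$$

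**Majorities.** Let $M$ be the largest even number not exceeding the number of remaining clients, and index $M$ of them by $[M]$. Note that $M/\Lambda^3\to\infty$. We set
$$w:=\sqrt{M\Lambda},\qquad t:=(\Lambda/M)^{1/4},\qquad\kappa:=(1-p)/8,$$
so that $t^2M=w$ and $t^2w=\Lambda$. Let $m$ be the largest odd integer with $m\le pM-w$.

For $\sigma\in\{\pm1\}^M$, write $\sigma(T):=\sum_{k\in T}\sigma_k$. Let $\pi$ be the uniform law on the *balanced* vectors, those with $\sigma([M])=0$. We also define
$$Q(\sigma):=\prod_{k=1}^M\frac{e^{-t\sigma_k}}{2\cosh t},\qquad\mathcal G:=\{\sigma:\sigma([M])\le-\kappa tM\}.$$

**The instance.** We draw the following independently:

- a uniform label $y\in\{0,1\}$;
- a *planted pair* $W=(\sigma^*,\omega^*)$, where $\sigma^*\sim\pi$ is independent of the alarms $\omega^*$;
- for each $(\sigma,\omega)\in\mathcal G\times\{0,1\}^n$, a Poisson number $N_{\sigma,\omega}$ of *decoys*, with mean $\frac\varepsilon3(\cosh t)^m\,2^{-n}Q(\sigma)$.

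For each $T\subseteq[M]$ of size $m$ and each set $T'$ of gate clients, let
$$e_{\sigma,\omega}(T,T'):=\mathbf 1\{\sigma(T)>0\}\cdot\mathbf 1\{\omega_i=0\text{ for all }i\in\Gamma(T')\},$$
$$F(T\cup T'):=y+e_{\sigma^*,\omega^*}(T,T')+\sum_{\sigma,\omega}N_{\sigma,\omega}\,e_{\sigma,\omega}(T,T')\pmod2.\tag{2}$$
The features are obtained by sharing these bits.

For a coalition $I$, let $J:=I\cap[M]$ and let $J'$ be its set of gate clients. If $|J|\ge m$, the predictor $h_I$ outputs $F(T\cup J')$, where $T$ consists of the first $m$ elements of $J$. Otherwise, it outputs $0$.

### 3.2 Inference by hereditary vote

For a function $f$ on the subsets of $\mathcal K$, we define
$$\partial_kf(I):=f(I\cup\{k\})-f(I\setminus\{k\}),\qquad\Delta_s(f):=\Big(\sum_k\mathbb E_s\big[(\partial_kf)_+^2\big]\Big)^{1/2}.$$
Thus $\Delta_s(f)=0$ exactly when $f$ is decreasing.

Given a sample $x$ and a tolerance $\gamma\in(0,1/2]$, we say that a label $a$ is *certified at rate $s$* if some $f$ with values in $[0,1]$ satisfies
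$$\mathbb E_sf\ge\gamma,\qquad\Delta_s(f)\le\frac{\gamma^2}4,\qquad\mathbb E_s\big[f(I)\,\mathbf 1\{h_I(x_I)\ne a\}\big]\le\frac{\gamma^2}4.\tag{3}$$
In words, $a$ is nearly unanimous on a non-negligible family of coalitions that is nearly closed under taking subsets.

> **Algorithm 1: Hereditary vote**
>
> **Input:** predictions $(h_I(x_I))_{I\subseteq\mathcal K}$ and parameters $p,\varepsilon,\gamma$.
>
> 1. Set $s_0:=p/(2\gamma^6\Lambda)$.
> 2. For each label $a$, let $S_a$ be the set of rates $s\in[p-s_0,p]$ at which $a$ is certified.
> 3. If some $S_a$ has Lebesgue measure greater than $s_0/2$, output $a$. Otherwise, output an arbitrary label.

The sets $S_a$ are closed by compactness, and they are disjoint by Lemma 2 below. The rule reads $2^K$ predictions. Its role is to establish what is achievable, and we do not claim that it is efficient.

## 4 Error guarantees and lower bounds

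Our results rest on two assumptions.

**Assumption 1 (Task error).** For every label $y$,
$$\mathbb E_p\,P^y\big(h_I(x_I)\ne y\big)\le\varepsilon.\tag{A1}$$

**Assumption 2 (Entropy contraction).** For every label $y$ and every law $\nu\ll P^y$,
$$\mathbb E_p\,\mathrm{KL}(\nu_I\,\|\,P^y_I)\le\eta\,\mathrm{KL}(\nu\,\|\,P^y).\tag{A2}$$

For example, suppose that, given the label, the blocks are functions of independent latent variables, each of which affects at most $d$ clients. Then (A2) holds with $\eta=1-(1-p)^d$, by facts (F2) and (F3) in Appendix A.1.

We first state two lemmas.

**Lemma 1 (Simultaneous rare events).** Assume (A2), and let $s\in(0,p]$ and $b,\theta\in(0,1]$. For each $I$, let $B_I$ be an event determined by $x_I$, with $\mathbb E_sP^y(B_I)\le b$. Then
$$P^y\big(\{x:\mathbb P_s(x\in B_I)\ge\theta\}\big)\le(2b^\theta)^{1/\eta}.$$

Taking $B_I=\{h_I\ne y\}$ and $\theta=1/2$ shows that the $\mathbb P_p$-weighted majority vote errs with probability at most $(4\varepsilon)^{1/(2\eta)}$.

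**Lemma 2 (Unique certificate).** For every sample and every rate $s\in(0,1)$, at most one label is certified.

Let $\mathcal E(K,\varepsilon)$ be the supremum of the Bayes error over all problems with $K$ clients that satisfy (A2) and admit predictors satisfying (A1).

**Theorem 1 (Main result).** Fix $0<p<\eta<1$, and let $K=K(\varepsilon)$. Then
$$\lim_{\varepsilon\to0}\frac{\log\mathcal E(K,\varepsilon)}{\log\varepsilon}=\begin{cases}1/\eta&\text{if }K/\Lambda\to\infty\text{ and }K/\Lambda^3\to0,\\[2pt] \max\{1,\,1/(2\eta)\}&\text{if }K/\Lambda^3\to\infty.\end{cases}$$
The same limits hold for the worst-case error of the best black-box rule.

This is a statement about worst cases at a fixed task error. It does not say that adding clients to a given problem is harmful. It follows from the next three results.

**Theorem 2 (Lower bound for many clients).** Fix $0<p<\eta<1$ and $\theta>0$, and suppose that $K/\Lambda^3\to\infty$. For all sufficiently small $\varepsilon$, there are a problem with a uniform binary label and predictors satisfying (A1) and (A2) for which the Bayes error is at least
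$$\varepsilon/6\quad\text{if }\eta>1/2,\qquad\qquad\varepsilon^{1/(2\eta)+\theta}\quad\text{if }\eta\le1/2.$$

**Theorem 3 (Upper bound for few clients).** Let $\gamma\in(0,1/2]$ satisfy $\max\{K,\Lambda\}\le\gamma^{14}\Lambda^3$. Under (A1) and (A2), with any $\eta\in(0,1]$, Algorithm 1 errs in each class with probability at most
$$\varepsilon^{(1-C\gamma)/\eta},$$
where $C$ depends only on $p$.

**Proposition 1 (Optimality of $1/\eta$).** Fix $0<p<\eta<1$ and $\theta>0$, and suppose that $K/\Lambda\to\infty$. Then $\mathcal E(K,\varepsilon)\ge\varepsilon^{1/\eta+\theta}$ for all sufficiently small $\varepsilon$.

As an illustration, take complete training data, so that $p=1/2$, and let $\eta=0.51$. Below the threshold, a task error $\varepsilon$ can be converted into a test error of about $\varepsilon^{1.96}$. Above it, the whole federation may improve on a random half by no more than a constant factor.

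All proofs are in Appendix A.

## 5 Conclusions

We determined the error exponent that the objective of `LASER-VFL` can certify for the full federation under entropy contraction. The factor of two lost by majority voting can be recovered when $K\ll\log^3(1/\varepsilon)$. For larger $K$, the better of a majority vote and a single random coalition already has the optimal worst-case exponent.

These results are asymptotic, so they do not explain experiments with a handful of clients. Our hard instances have exponentially large blocks, and our rule makes exponentially many queries. It would be interesting to know whether either is necessary, and to describe the critical window $K=\Theta(\log^3(1/\varepsilon))$.

## A Proofs

### A.1 Preliminaries

When two joint laws $\nu$ and $P$ are understood, $\mathrm{KL}(X\mid Z)$ denotes the divergence between their conditional laws of $X$ given $Z$, averaged over $Z\sim\nu$. We use the chain rule, data processing, Hoeffding's (1963) inequality with and without replacement, and three further facts.

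**(F1)** If $P(X\mid Z,Z')=P(X\mid Z)$, then $\mathrm{KL}(X\mid Z)\le\mathrm{KL}(X\mid Z,Z')$. This follows from convexity.

**(F2)** (Shearer.) If $P$ is a product law and a random set $A$ contains each coordinate with probability at most $\rho$, then $\mathbb E\,\mathrm{KL}(\nu_A\|P_A)\le\rho\,\mathrm{KL}(\nu\|P)$. Indeed, the chain rule and (F1) give $\mathrm{KL}(\nu_A\|P_A)\le\sum_{i\in A}\mathrm{KL}(X_i\mid X_{<i})$.

**(F3)** If $X$ is a function of $Z$, then a law $\nu\ll P$ for $X$ lifts to the law $\nu(X)P(Z\mid X)$ for $Z$, with the same divergence. Hence it suffices to prove a contraction inequality for laws of the underlying variables $Z$.

Let $\phi(z):=z\log z-z+1$. This function is convex and nonnegative, and $\mathrm{KL}(\nu\|P)=\sum P\,\phi(\nu/P)$. For $a,g\ge0$ and $b>0$,
$$b\,\phi(ag/b)=a\,\phi(g)+ag\log(a/b)+b-a.\tag{4}$$

**Lemma 3 (Sharing preserves contraction).** Let $x$ be obtained by sharing random bits $F(T)$, where every set $T$ has at least $d\ge2$ elements and $pd/(d-1)\le\eta$. If $\mathbb E_p\,\mathrm{KL}(F_{\subseteq I})\le\eta\,\mathrm{KL}(F)$ for every $\nu$, then the law of $x$ satisfies (A2).

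*Proof.* Any proper subset of the shares of a bit is uniform, whatever the value of the bit. Hence $P(x_I\mid F)=P(x_I\mid F_{\subseteq I})$, and the chain rule and (F1) give
$$\mathrm{KL}(x_I)\le\mathrm{KL}(F_{\subseteq I})+\mathrm{KL}(x_I\mid F).$$
Order the sets $T$, and let $x^T$ denote the shares of $F(T)$. These vectors are independent given $F$ under $P$, so
$$\mathrm{KL}(x_I\mid F)\le\sum_T\mathrm{KL}\big(x^T_{I\cap T}\mid F,x^{<T}\big).$$

Given $F$, any $|T|-1$ of the shares in $x^T$ are independent under $P$ and determine the last one. Condition on $|I\cap T|=j\le|T|-1$. Then $I\cap T$ is a uniform $j$-subset of a uniform $(|T|-1)$-subset of $T$. By (F2), the mean of the term for $T$ is at most $\frac j{|T|-1}\mathrm{KL}(x^T\mid F,x^{<T})$. This bound is trivial for $j=|T|$.

Averaging over $j$ and summing over $T$ gives $\mathbb E_p\mathrm{KL}(x_I\mid F)\le\eta\,\mathrm{KL}(x\mid F)$. We conclude using $\mathrm{KL}(x)=\mathrm{KL}(F)+\mathrm{KL}(x\mid F)$. ∎

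The next lemma is a Shearer inequality for balanced vectors. Related inequalities for permutations appear in Bristiel and Caputo (2024). We need the asymptotically sharp constant, so we give a proof.

**Lemma 4 (Balanced vectors).** Let $J$ contain each element of $[M]$ independently with probability $p$. As $M\to\infty$, uniformly over laws $\nu$ on balanced vectors,
$$\mathbb E\,\mathrm{KL}(\nu_J\|\pi_J)\le(p+o(1))\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* Let $D:=\mathrm{KL}(\nu\|\pi)$. Let $D_j$ be the mean of $\mathrm{KL}(\nu_J\|\pi_J)$ over sets of size $j$, and let $a_j:=D_{j+1}-D_j\ge0$. Draw $\sigma\sim\nu$ and an independent uniform ordering $k_1,\dots,k_M$. Put $s_i:=\sigma_{k_i}$ and $\mathcal F_j:=(k_i,s_i)_{i\le j}$.

Given $\mathcal F_j$, there are $\ell:=M-j$ unseen coordinates. For each of them, let $b_k:=\nu(\sigma_k=1\mid\mathcal F_j)$. Since $\sigma$ is balanced, the mean $\bar b$ of the $b_k$ is the fraction of plus signs among the unseen coordinates. This is also the conditional probability of a plus sign under $\pi$. Write $\mathrm{kl}$ for the binary divergence and $\mathrm I$ for mutual information. The chain rule gives
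$$a_j=\mathbb E\Big[\frac1\ell\sum_k\mathrm{kl}(b_k\|\bar b)\Big]=\mathrm I(k_{j+1};s_{j+1}\mid\mathcal F_j).$$
Given $(\mathcal F_j,k_{j+1})$, the index $k_{j+2}$ is independent of $s_{j+1}$. Also, $\mathrm I(k_{j+1},k_{j+2};s_{j+2}\mid\mathcal F_j)=a_j$. Therefore,
$$a_{j+1}\ge\mathrm I(k_{j+2};s_{j+2}\mid\mathcal F_j,k_{j+1})=a_j-\mathrm I(k_{j+1};s_{j+2}\mid\mathcal F_j).\tag{5}$$

We now bound the last term. Given $\mathcal F_j$ and $k_{j+1}=k$, the probability that $s_{j+2}=1$ is $\bar b-(b_k-\bar b)/(\ell-1)$. If $\bar b\in[1/4,3/4]$, the $\chi^2$ bound and Pinsker's inequality give
$$\mathrm{kl}\Big(\bar b-\frac{b_k-\bar b}{\ell-1}\,\Big\|\,\bar b\Big)\le\frac{(b_k-\bar b)^2}{(\ell-1)^2\,\bar b(1-\bar b)}\le\frac{3\,\mathrm{kl}(b_k\|\bar b)}{(\ell-1)^2}.$$

For other values of $\bar b$, data processing bounds the conditional information by $\mathrm{KL}(\nu(\cdot\mid\mathcal F_j)\|\pi(\cdot\mid\mathcal F_j))$. For each $J$ and $R$,
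$$\nu_J(R)\,\mathrm{KL}\big(\nu(\cdot\mid\sigma_J=R)\,\|\,\pi(\cdot\mid\sigma_J=R)\big)\le\sum_{\sigma:\,\sigma_J=R}\pi(\sigma)\,\phi\Big(\frac{\nu(\sigma)}{\pi(\sigma)}\Big),$$
because the two sides differ by $\pi_J(R)\phi(\nu_J(R)/\pi_J(R))$. For every fixed balanced $\sigma$, the event $\bar b\notin[1/4,3/4]$ has probability at most $2e^{-\ell/8}$. These values thus contribute at most $2e^{-\ell/8}D$, and (5) becomes
$$a_{j+1}\ge\Big(1-\frac3{(\ell-1)^2}\Big)a_j-2e^{-\ell/8}D.$$

Let $M':=\lfloor M-\sqrt M\rfloor$. Iterating, we get $a_{i'}\ge(1-o(1))a_i-o(1/M)D$, uniformly for $i\le i'\le M'$. For $1\le j\le M'$, we average over $i<j$ and sum over $j\le i'<M'$ to obtain
$$D\ge D_{M'}\ge D_j+(1-o(1))(M'-j)\frac{D_j}j-o(1)D.$$
Hence $D_j\le(1+o(1))(j/M)D$. This also holds for $j>M'$, since $D_j\le D$. Averaging over $j=|J|$ completes the proof. ∎

**Lemma 5 (Change of reference).** Let $\nu\ll\nu'\ll P$, with $\nu'/P\le e^M$ and $M\ge1$. Then
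$$\mathrm{KL}(\nu\|P)\le(1+M^2)\,\mathrm{KL}(\nu\|\nu')+(1+3/M)\,\mathrm{KL}(\nu'\|P).$$

*Proof.* Let $L:=\log(\nu'/P)\le M$, so that $\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu\|\nu')+\mathbb E_\nu L$. The variational formula for the divergence, together with $e^z\le1+z+z^2$ for $z\le1$, gives
$$\mathbb E_\nu L\le M^2\,\mathrm{KL}(\nu\|\nu')+M^2\log\mathbb E_{\nu'}e^{L/M^2}\le M^2\,\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|P)+\frac{\mathbb E_{\nu'}L^2}{M^2}.$$
We next use the standard inequality $z^2e^z\le(2+z_+)\,\phi(e^z)$. For $z\le0$ it is equivalent to $e^{-z}\ge1-z+z^2/2$, and for $z\ge0$ to $(2+z)e^{-z}\ge2-z$. It yields $\mathbb E_{\nu'}L^2\le(2+M)\,\mathrm{KL}(\nu'\|P)$, and the claim follows. ∎

### A.2 Proof of Lemma 1

Suppose that the event in the lemma has probability $\delta>0$, and let $\nu$ be $P^y$ conditioned on it. Then $\mathrm{KL}(\nu\|P^y)=\log(1/\delta)$. The map $I\mapsto\mathrm{KL}(\nu_I\|P_I^y)$ is increasing, so (A2) also holds at rate $s\le p$.

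The event $\{x\in B_I\}$ is determined by $(I,x_I)$. Its probability is at least $\theta$ when $x\sim\nu$, and at most $b$ when $x\sim P^y$. By data processing,
$$\eta\log(1/\delta)\ge\mathbb E_s\mathrm{KL}(\nu_I\|P^y_I)\ge\theta\log(1/b)-\log2.\qquad∎$$

### A.3 Proof of Lemma 2

We adapt the semigroup proof of Harris's inequality to show that, for $f$ and $g$ with values in $[0,1]$,
$$\operatorname{Cov}_s(f,g)\ge-\tfrac12\big(\Delta_s(f)+\Delta_s(g)\big)-\tfrac14\Delta_s(f)\Delta_s(g).\tag{6}$$

Let $v:=s(1-s)$. Let $\mathsf T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it at rate $s$. It preserves nonnegativity and is a self-adjoint contraction on $L^2(\mathbb P_s)$. It multiplies the orthonormal Fourier character $\chi_S$ by $\rho^{|S|}$ (O'Donnell, 2014, Chapter 8). Since $\partial_kf=v^{-1/2}\sum_{S\ni k}\hat f(S)\chi_{S\setminus\{k\}}$, we have
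$$\operatorname{Cov}_s(f,g)=v\int_0^1\langle\nabla f,\mathsf T_\rho\nabla g\rangle\,d\rho,$$
where $\nabla f:=(\partial_kf)_k$ and $\langle A,B\rangle:=\sum_k\mathbb E_s[A_kB_k]$.

Fix $I$. The value $\mathsf T_\rho\partial_kg(I)$ is the mean of $\partial_kg$ under the product law with marginals $s_i=\rho\mathbf 1\{i\in I\}+(1-\rho)s$. By concavity, $s_i(1-s_i)\ge(1-\rho)v$. Bessel's inequality under this product law gives
$$(1-\rho)\,v\sum_k\big(\mathsf T_\rho\partial_kg(I)\big)^2\le\operatorname{Var}(g)\le\tfrac14,$$
and the same holds for $f$.

Let $A:=(\nabla f)_+$ and $B:=(\nabla g)_+$. Both $A-\nabla f$ and $B-\nabla g$ are nonnegative, so $\langle A-\nabla f,\mathsf T_\rho(B-\nabla g)\rangle\ge0$. Expanding and applying the Cauchy–Schwarz inequality, we get
$$\langle\nabla f,\mathsf T_\rho\nabla g\rangle\ge\langle A,\mathsf T_\rho\nabla g\rangle+\langle B,\mathsf T_\rho\nabla f\rangle-\langle A,\mathsf T_\rho B\rangle\ge-\frac{\Delta_s(f)+\Delta_s(g)}{2\sqrt{(1-\rho)v}}-\Delta_s(f)\Delta_s(g).$$
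Integrating over $\rho$ and using $v\le1/4$ proves (6).

Now suppose that $f$ and $g$ certify two different labels. Every prediction differs from at least one of these labels, so (3) gives $\mathbb E_s[fg]\le\gamma^2/2$. However, (3) and (6) give $\mathbb E_s[fg]\ge\gamma^2-\gamma^2/4-\gamma^4/64>\gamma^2/2$, a contradiction. ∎

### A.4 Proof of Theorem 2

We analyze the instance of Section 3.1. All estimates are for sufficiently small $\varepsilon$.

**Task error.** By (2), the predictor $h_I$ can only be wrong in one of three ways.

- We have $|J|<m$. This has probability at most $e^{-2w^2/M}=\varepsilon^2\le\varepsilon/3$.
- Every open gate has $\omega_i^*=0$. This has probability $(1-\alpha\zeta)^n\le\varepsilon/3$.
- Some decoy has $\sigma(T)>0$. Since $Q(\sigma(T)>0)\le\mathbb E_Qe^{t\sigma(T)}=(\cosh t)^{-m}$, the expected number of such decoys is at most $\varepsilon/3$.

Thus (A1) holds.

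**Bayes error.** Condition on $\omega^*=0$, an event that is independent of $y$. Since $m$ is odd, replacing $(y,\sigma^*)$ by $(1-y,-\sigma^*)$ leaves every bit in (2) unchanged. Since $\pi$ is symmetric, $x$ is then independent of $y$. Hence the Bayes error is at least $\frac12(1-\alpha)^n$.

For $\eta>1/2$, this equals $\varepsilon/6$. For $\eta\le1/2$, it equals $\varepsilon^{c+o(1)}$ with $c=-\log(1-\alpha)/(\alpha\zeta)$. We choose $\alpha$ small and $\zeta$ close to $2\eta$, so that $c<1/(2\eta)+\theta$.

**Entropy contraction.** It remains to prove (A2). Fix $y$, let $P$ be the law of $(W,N)$, and let $V:=F_{\subseteq I}$ be the view of the coalition. We have $pm/(m-1)\le\eta$. By Lemma 3 and (F3), it suffices to show that
$$\mathbb E_p\,\mathrm{KL}(\nu_V\|P_V)\le\eta\,\mathrm{KL}(\nu\|P)\tag{7}$$
for every law $\nu$ of $(W,N)$ with bounded density relative to $P$. We proceed in four steps.

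*Step 1: each decoy is rarely visible.* Call $\sigma$ *active* for $J$ if more than $m/2$ coordinates of $\sigma_J$ are positive. Inactive decoys do not affect $V$.

For a fixed $\sigma\in\mathcal G$, the number of positive coordinates in $J$ is binomial, with mean at most $pM(1-\kappa t)/2$. Also, $m\ge pM-w-2$ and $w=t^2M=o(tM)$. To be active, $\sigma$ therefore needs an upward deviation of at least $p\kappa tM/4$. This has probability at most
$$\rho:=\exp(-p^2\kappa^2w/8)=o(M^{-2}).$$

Let $\nu':=\nu_W\otimes P_N$, so that
$$\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu_W\|P_W)+\mathrm{KL}(\nu\|\nu').\tag{8}$$
Applying (F2) to the counts $N$ conditionally on $W$, and then data processing, gives $\mathbb E_p\mathrm{KL}(\nu_V\|\nu'_V)\le\rho\,\mathrm{KL}(\nu\|\nu')$.

Every atom of $P_W$ has mass at least $2^{-M}e^{-\mathcal O(\Lambda)}\ge e^{-M}$, so $\nu'_V/P_V\le e^M$. By Lemma 5,
$$\mathbb E_p\mathrm{KL}(\nu_V\|P_V)\le o(1)\,\mathrm{KL}(\nu\|\nu')+(1+3/M)\,\mathbb E_p\mathrm{KL}(\nu'_V\|P_V).\tag{9}$$
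In the last term the decoys have their original law, so we may regard them as noise in a channel from $W$ to $V$.

*Step 2: decoys are abundant on one side of the planted majority.* Let $u:=(\Lambda^3/M)^{1/8}$. Then $u\to0$ and
$$tu\sqrt M=\Lambda/u\ge M^{1/8}.$$
Let $\mathcal D_J$ be the set of $R\in\{\pm1\}^J$ with $\pi_J(R)>0$ and $R(J)\le-u\sqrt M$. If $|J|>pM+w$, or if this set has $\pi_J$-measure less than $1/M$, we instead set $\mathcal D_J:=\varnothing$.

By symmetry, the probability
$$\beta:=\mathbb P_p(\sigma_J\notin\mathcal D_J)$$
is the same for every balanced $\sigma$. For such a vector, $\sigma(J)$ is the difference of two independent $\operatorname{Binomial}(M/2,p)$ variables. The central limit theorem gives $\mathbb P_p(\sigma(J)\le-u\sqrt M)\to1/2$. The two exceptions in the definition of $\mathcal D_J$ remove probability at most $\varepsilon^2+1/M$. Hence $\beta\to1/2$.

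Write $\Gamma:=\Gamma(J')$, and call $(\sigma_J,\omega_\Gamma)$ the *trace* of a pair $(\sigma,\omega)$. By (2), $V$ depends only on the multiset of the traces of the planted pair and the decoys.

Fix $R\in\mathcal D_J$ and $v\in\{0,1\}^\Gamma$, and let $j:=|J|$. At least $(1-p)M/2$ coordinates lie outside $J$. Under $Q$, their sum has mean at most $-2\kappa tM$ and variance at most $M$, so it is at most $-\kappa tM$ with probability at least $1/2$. In that case, a vector with $\sigma_J=R$ belongs to $\mathcal G$.

The number of decoys with trace $(R,v)$ is thus Poisson, with mean at least
$$\frac\varepsilon6\,2^{-n}\,2^{-j}(\cosh t)^{m-j}e^{\Lambda/u}\ \ge\ \frac16\,2^{-n}\,2^{-j}e^{\Lambda/u-3\Lambda}.$$
Here we used $j-m\le2w+2$, $\cosh t\le e^{t^2/2}$ and $t^2w=\Lambda$.

On the other hand, $\pi_J(R\mid\mathcal D_J)\le M(M+1)2^{-j}$, since a uniform vector is balanced with probability at least $1/(M+1)$. The quantity $\Lambda/u$ grows faster than $\Lambda$, $n$ and $\log M$. Therefore, the Poisson mean is at least
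$$\lambda\,\pi_J(R\mid\mathcal D_J),\qquad\text{where }\lambda:=4^nM.\tag{10}$$

*Step 3: reduction to an ideal view.* For fixed $I$, define a random output $Y$ from $W$ as follows.

- If $\sigma^*_J\notin\mathcal D_J$, then $Y:=(\sigma_J^*,\omega_\Gamma^*)$.
- If $\sigma^*_J\in\mathcal D_J$, then $Y$ is a list $(R_v)_{v\in\{0,1\}^\Gamma}$. Its entry at $v=\omega^*_\Gamma$ is $\sigma^*_J$, and its other entries are independent draws from $\pi_J(\cdot\mid\mathcal D_J)$.

We claim that
$$\mathrm{KL}(\nu'_V\|P_V)\le\mathrm{KL}(\nu_Y\|P_Y)+M^{-1/2}\,\mathrm{KL}(\nu_W\|P_W).\tag{11}$$

In the first case, $V$ can be simulated exactly from $Y$. In the second case, (10) lets us split the decoy traces into two independent Poisson families. For each $v$, the first family has $Z_v\sim\operatorname{Poisson}(\lambda)$ traces $(R,v)$, with the $R$ drawn independently from $\pi_J(\cdot\mid\mathcal D_J)$. The second family contains the rest and can be simulated without knowing $W$.

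Adding the planted trace to the first family gives the count vector $Z+\mathbf 1_v$, where $v=\omega^*_\Gamma$ and $\mathbf 1_v$ is a coordinate vector. The total variation distance between $Z+\mathbf 1_v$ and $Z$ is $\frac12\mathbb E|Z_v/\lambda-1|\le1/(2\sqrt\lambda)$. Hence the measure
$$z\mapsto\min_v\Pr(Z+\mathbf 1_v=z)$$
has mass at least $1-2^n/(2\sqrt\lambda)\ge1-M^{-1/2}$. It is supported on vectors whose entries are all positive.

Thus, with probability $1-M^{-1/2}$, the count vector $z$ can be drawn from a law that does not depend on $W$. In that event, we recover the correct law of the traces by taking $R_v$ from $Y$, together with $z_v-1$ fresh draws, for each $v$. The channel $W\to V$ is therefore a mixture that, with weight $1-M^{-1/2}$, is a post-processing of $Y$. Joint convexity and data processing give (11).

*Step 4: the ideal view contracts.* Fix $I$. Let $a_v$ and $b_v$ be the probabilities of $\omega^*_\Gamma=v$ under $\nu$ and $P$, respectively. Let $\nu^v$ be the conditional law of $\sigma^*$ under $\nu$ given this event, chosen arbitrarily if $a_v=0$. Put $g_v:=\nu^v_J/\pi_J$.

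An output $(R,v)$ of the first kind has $P$-probability $b_v\pi_J(R)$ and likelihood ratio $a_vg_v(R)/b_v$. By (4) and $\sum_v(b_v-a_v)=0$, these outputs contribute
$$\sum_va_v\sum_{R\notin\mathcal D_J}\pi_J(R)\,\phi(g_v(R))+\sum_va_v\log\frac{a_v}{b_v}\cdot\nu^v(\sigma_J\notin\mathcal D_J)$$
to $\sum P_Y\,\phi(\nu_Y/P_Y)$.

A list $(R_v)_v$ has $P$-probability $\pi_J(\mathcal D_J)\prod_v\pi_J(R_v\mid\mathcal D_J)$ and likelihood ratio $\sum_va_vg_v(R_v)$. By convexity of $\phi$, the lists contribute at most
$$\sum_va_v\sum_{R\in\mathcal D_J}\pi_J(R)\,\phi(g_v(R)).$$
Adding the two contributions, we get
$$\mathrm{KL}(\nu_Y\|P_Y)\le\sum_va_v\,\mathrm{KL}(\nu^v_J\|\pi_J)+\sum_va_v\log\frac{a_v}{b_v}\cdot\nu^v(\sigma_J\notin\mathcal D_J).$$

We first average over $J$, which is independent of $\Gamma$. By Lemma 4 and (F1), the mean of the first sum is at most $(p+o(1))\,\mathrm{KL}(\sigma^*\mid\omega^*)$. The mean of the second sum is exactly $\beta\,\mathrm{KL}(\omega^*_\Gamma)$, since $\beta$ is the same for every balanced vector.

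We then average over $\Gamma$. Each gate is open with probability $\zeta$, so (F2) gives $\mathbb E\,\mathrm{KL}(\omega^*_\Gamma)\le\zeta\,\mathrm{KL}(\omega^*)$. By the chain rule,
$$\mathbb E_p\,\mathrm{KL}(\nu_Y\|P_Y)\le\big(\max\{p,\zeta/2\}+o(1)\big)\,\mathrm{KL}(\nu_W\|P_W).\tag{12}$$

All the $o(1)$ terms are uniform in $\nu$, and $\max\{p,\zeta/2\}<\eta$ by (1). Combining (8), (9), (11) and (12) proves (7). ∎

### A.5 Proof of Theorem 3

Throughout, $C$ denotes constants that depend only on $p$. The hypothesis gives $\gamma^7\Lambda\ge1$. It follows that
$$s_0\le p/2,\qquad Ks_0^2\le\gamma^2\Lambda,\qquad\log(32/\gamma^2)\le C\gamma\Lambda.$$
Fix a label $y$ and write $P:=P^y$.

**Task error at nearby rates.** Let $s\in[p-s_0,p]$. Under $\mathbb P_s$, the variable $\log(\mathbb P_s(I)/\mathbb P_p(I))$ is a sum of $K$ independent terms, each with range at most $Cs_0$. Its mean is at most $Ks_0^2/(p(1-p))\le C\gamma^2\Lambda$. By Hoeffding's inequality, it exceeds $C\gamma\Lambda$ with probability at most $\varepsilon$, for $C$ large enough. Hence (A1) gives, after enlarging $C$,
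$$\mathbb E_sP(h_I\ne y)\le e^{C\gamma\Lambda}\varepsilon.\tag{13}$$

**A candidate certificate.** Let $A$ be the set of samples for which $S_y$ has measure at most $s_0/2$. By Lemma 2, Algorithm 1 is correct outside $A$. Let $\delta:=P(A)$. We may assume that $\delta\ge\varepsilon^{1/\eta}$, since otherwise there is nothing to prove. Define
$$\mu:=P(\cdot\mid A),\qquad L_I(x):=\log\frac{\mu_I(x_I)}{P_I(x_I)},\qquad D(I):=\mathbb E_\mu L_I=\mathrm{KL}(\mu_I\|P_I).$$
By (A2), $\mathbb E_pD\le\eta\log(1/\delta)\le\Lambda$. We set
$$\tau:=\frac{\log2+\eta\log(8/\delta)}{1-\gamma},\qquad\tau':=\frac{16}{\gamma^2}\sqrt{\frac\Lambda{s_0}}=16\sqrt{2/p}\;\gamma\Lambda,$$
$$f_x(I):=\min\Big\{1,\ \frac{(\tau+\tau'-L_I(x))_+}{\tau'}\Big\}.$$
Draw $x\sim\mu$ and, independently, a uniform rate $s\in[p-s_0,p]$. We bound the probability that $f_x$ violates each condition in (3).

**First condition.** Markov's inequality gives $P(L_I>\tau)\le e^{-\tau}$. If $\mathbb E_sf_x<\gamma$, then $\mathbb P_s(L_I(x)>\tau)\ge1-\gamma$. By Lemma 1, this has $P$-probability at most $(2e^{-(1-\gamma)\tau})^{1/\eta}=\delta/8$. Its $\mu$-probability is thus at most $1/8$.

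**Second condition.** Fix $I$ and $k$, and let $Z:=L_{I\cup\{k\}}-L_{I\setminus\{k\}}$. Changing measure from $\mu$ to $P$ gives
$$\mathbb E_\mu e^{-Z}\le\mathbb E_Pe^{L_{I\setminus\{k\}}}=1.$$
Since $(-z)_+^2\le2(e^{-z}-1+z)$ for all $z$, we obtain
$$\mathbb E_\mu(-Z)_+^2\le2\,\mathbb E_\mu Z=2\,\partial_kD(I).$$
Moreover, $(\partial_kf_x(I))_+\le(-Z)_+/\tau'$. The Margulis–Russo identity $\frac d{ds}\mathbb E_sD=\sum_k\mathbb E_s\partial_kD$ then gives
$$\frac1{s_0}\int_{p-s_0}^p\mathbb E_\mu\big[\Delta_s(f_x)^2\big]\,ds\le\frac{2(\mathbb E_pD-\mathbb E_{p-s_0}D)}{s_0\,\tau'^2}\le\frac{2\Lambda}{s_0\,\tau'^2}=\frac{\gamma^4}{128}.$$
By Markov's inequality, $\Delta_s(f_x)>\gamma^2/4$ with probability at most $1/8$.

**Third condition.** Whenever $f_x(I)>0$, we have $\mu_I(x_I)\le e^{\tau+\tau'}P_I(x_I)$. By (13),
$$\mathbb E_\mu\mathbb E_s\big[f_x(I)\,\mathbf 1\{h_I\ne y\}\big]\le e^{\tau+\tau'+C\gamma\Lambda}\,\varepsilon.$$
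If the right-hand side were at most $\gamma^2/32$, the third condition would also fail with probability at most $1/8$. The label $y$ would then be certified with probability at least $5/8$. This is impossible, since every $x\in A$ certifies $y$ on at most half of the rates.

We conclude that
$$\tau\ge\Lambda-\tau'-C\gamma\Lambda-\log(32/\gamma^2)\ge(1-C\gamma)\Lambda.$$
Substituting the definition of $\tau$ and using $\gamma\Lambda\ge1$, we get $\eta\log(1/\delta)\ge(1-C\gamma)\Lambda$, as claimed. ∎

### A.6 Proof of Proposition 1

Fix $\alpha\in(0,1)$ and a gate with $\zeta<\eta$, whose tribe size $d$ satisfies $pd/(d-1)\le\eta$. Take $n=\lceil\Lambda/(\alpha\zeta)\rceil$ disjoint copies of this gate. They use $\mathcal O(\Lambda)\le K$ clients, and the other clients hold constants.

Let $y$ be uniform on $\{0,1\}$. If $y=0$, the alarms are independent $\operatorname{Bernoulli}(\alpha)$ variables. If $y=1$, they are all zero. We share each alarm within every tribe of its gate. Each alarm is visible with probability $\zeta$, so (F2) and Lemma 3 give (A2).

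Let $h_I$ output $0$ exactly when $I$ recovers an alarm equal to one. This predictor never errs when $y=1$, and it errs with probability $(1-\alpha\zeta)^n\le\varepsilon$ when $y=0$. Thus (A1) holds.

When all alarms are zero, the features have the same law under both labels. The Bayes error is therefore at least $\frac12(1-\alpha)^n=\varepsilon^{c+o(1)}$, with $c=-\log(1-\alpha)/(\alpha\zeta)$. Taking $\alpha$ small and $\zeta$ close to $\eta$ makes $c<1/\eta+\theta$. ∎

### A.7 Proof of Theorem 1

The error of any black-box rule is at least the Bayes error, so it suffices to match our lower bounds with black-box rules.

If $K/\Lambda\to\infty$ and $K/\Lambda^3\to0$, we apply Theorem 3 with $\gamma=(\max\{K,\Lambda\}/\Lambda^3)^{1/14}$, which tends to zero. The resulting error $\varepsilon^{1/\eta-o(1)}$ matches Proposition 1.

If $K/\Lambda^3\to\infty$, one random coalition has error at most $\varepsilon$ by (A1), and the majority vote has error at most $(4\varepsilon)^{1/(2\eta)}$ by Lemma 1. The better of the two matches Theorem 2. ∎
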